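# The optimal number of measurements for high-accuracy nonuniform compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The binary compressed sensing schemes of Iwen and of Lau and Jedwab match the $\ell_2$ error of the best $k$-term approximation to a vector in $\mathbb R^N$, up to an additive $\ell_1$ term controlled by a parameter $\epsilon$. Their number of measurements grows at least as fast as $1/\epsilon$. We show that the optimal number is $\Theta(k\epsilon^{-1/2}\log(eN/k))$, provided that $N/k\ge\epsilon^{-1-\xi}$ for a constant $\xi>0$. Here measurements are non-adaptive, each fixed vector is recovered with constant probability, and the output need not be sparse. In the same model we determine, up to a constant factor, the optimal number for the analogous $\ell_p/\ell_q$ guarantee, for each fixed $1\le q\le p\le2$ and all $k\le N$ and $0\le\epsilon\le1$. This closes the logarithmic gap left by Price and Woodruff for $\ell_1/\ell_1$ recovery. The upper bounds are attained by binary matrices.**

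## I. Introduction

### A. Context

For $\mathbf x\in\mathbb R^N$, let $\sigma_s(\mathbf x)_p$ be the $\ell_p$ norm of what remains after the $\lceil s\rceil$ entries of largest magnitude are deleted. Thus $\sigma_s(\mathbf x)_p=0$ when $s\ge N$. A compressed sensing scheme draws a random $m\times N$ matrix $\mathcal M$ and computes an approximation $\widehat{\mathbf x}$ from $\mathcal M$ and $\mathcal M\mathbf x$.

The schemes of Lau and Jedwab [1, Lemma 3], which build on those of Iwen [2], have an accuracy parameter $\epsilon\in(0,1]$ and achieve

$$\|\mathbf x-\widehat{\mathbf x}\|_2\le\sigma_k(\mathbf x)_2+\frac{22\epsilon}{\sqrt k}\,\sigma_{k/\epsilon}(\mathbf x)_1. \tag{1}$$

The first term has coefficient exactly 1, so the error bound tends to the best $k$-term error as $\epsilon$ decreases. Lau and Jedwab carry $\epsilon$ through their construction, but compare with lower bounds only after setting $\epsilon=1$. We ask: *how many measurements does (1) require as a function of $\epsilon$?*

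We answer this question for a family of guarantees. Fix $1\le q\le p\le2$, put $\theta=1/q-1/p$, and consider

$$\|\mathbf x-\widehat{\mathbf x}\|_p\le\sigma_k(\mathbf x)_p+\epsilon\,k^{-\theta}\sigma_k(\mathbf x)_q,\qquad 0\le\epsilon\le1. \tag{2}$$

For $p=q$ this is $(1+\epsilon)$-approximate sparse recovery. For $\epsilon=0$ it is instance optimality [3] with constant 1.

**The model.** A scheme *satisfies* a guarantee if, for each fixed $\mathbf x$, the guarantee holds with probability at least $2/3$. This is the nonuniform model. Measurements are non-adaptive, noiseless and real (allowing complex measurements changes $m$ by at most a factor of 2). The recovery map may be any measurable map, and except in Section V its output need not be sparse. We write $m^*$ for the least number of rows of a scheme satisfying (2).

### B. Related Work

For constant $\epsilon$, the optimal number of measurements for the $\ell_1/\ell_1$, $\ell_2/\ell_1$ and $\ell_2/\ell_2$ guarantees has order $k\log(N/k)$; see [3]–[6]. The smallest count we know of for (1) is $O(k\epsilon^{-1}\log N)$, from the constructions in [1], [2].

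The closest earlier work is that of Price and Woodruff [5], who study $p=q\in\{1,2\}$. For $p=2$ they prove that the $O(k\epsilon^{-1}\log(N/k))$ measurements of Gilbert, Li, Porat and Strauss [6] are optimal when $\epsilon>\sqrt{k\log N/N}$. For $p=1$ they find the exponent $1/2$ of $1/\epsilon$, but their upper and lower bounds differ by a factor $\log^3(1/\epsilon)\log^2(k/\epsilon)\log N$. They point out that the Gaussian channel argument behind their sharp $\ell_2$ bound does not readily extend to $\ell_1$.

### C. Our Contributions

Our main result (Corollary 1) gives the order of $m^*$ for all $k\le N$ and $0\le\epsilon\le1$. It has the following consequences, in which $L=\ln(eN/k)$ and $\xi$ is any positive constant.

1. If $N/k\ge\epsilon^{-1-\xi}$, then $\Theta(k\epsilon^{-1/2}L)$ measurements are necessary and sufficient for (1).
2. If $N/k\ge\epsilon^{-3/2-\xi}$, the same is true of $(1+\epsilon)$-approximate $\ell_1/\ell_1$ recovery. This improves both bounds of [5].
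3. An $\ell_p$ error no greater than that of the best $k$-term approximation takes $\Theta(k^{2/(p+2)}(NL)^{p/(p+2)})$ measurements, for $1\le p\le 2$.

We also treat two variants. When $k/\epsilon\le N^{1-\xi}$, the optimal count for (1) is attained with runtime $k\epsilon^{-1/2}\operatorname{polylog}N$, given a precomputed matrix (Corollary 3). If the output must be $2k$-sparse, as it is in [1], [2], then (1) requires $\Omega(k/\epsilon)$ measurements whenever $N/k\ge\epsilon^{-1-\xi}$ (Theorem 4). The improvement therefore depends on giving up the pruning phase of those schemes. Unlike [1], we make no attempt to save random bits.

| Paper | Guarantee | Lower bound | Upper bound | Range |
|---|---|---|---|---|
| [1], [2] | (1) | | $k\epsilon^{-1}\log N$ | |
| Herein | (1) | $k\epsilon^{-1/2}L$ | matching | $N/k\ge\epsilon^{-1-\xi}$ |
| [5] | (2), $p=q=1$ | $k\epsilon^{-1/2}/\log^2(k/\epsilon)$ | $k\epsilon^{-1/2}\log^3(1/\epsilon)\log N$ | $N$ large |
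| Herein | (2), $p=q=1$ | $k\epsilon^{-1/2}L$ | matching | $N/k\ge\epsilon^{-3/2-\xi}$ |
| [5], [6] | (2), $p=q=2$ | $kL/\epsilon$ | matching | $\epsilon>\sqrt{k\log N/N}$ |
| Herein | (2), $p=q=2$ | $\min\{kL/\epsilon,\sqrt{kNL}\}$ | matching | $0\le\epsilon\le1$ |
| Herein | (2) | $k^{2/(p+2)}(NL)^{p/(p+2)}$ | matching | $\epsilon=0$ |

TABLE I. Orders of the number of measurements in the nonuniform model, with no restriction on the output.

## II. Ingredients of the Constructions

Implied constants may depend on $p$, $q$ and, where it appears, $\xi$.

### A. Parameters

For a real number $\nu\in[1,N/k]$, define

$$L_\nu=\ln\frac{eN}{\nu k},\qquad h_\nu=\Big(\frac{\nu L}{L_\nu}\Big)^{1/(p+2)},\qquad \epsilon_\nu=\frac{h_\nu^p}{\nu^{1+\theta}},\qquad m_\nu=kh_\nu^pL_\nu=\frac{\nu kL}{h_\nu^2}.$$

The hardest vectors will have $k$ entries of size about $h_\nu$ hidden among about $\nu k$ entries of size about 1. The two expressions for $m_\nu$ are the cost of recovering $kh_\nu^p$ small entries and the cost of locating the large ones.

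Since $L_\nu\ge1$, $L=L_\nu+\ln\nu$ and $1\le\nu\le h_\nu^4$, we have $L/L_\nu\le1+4\ln h_\nu\le8\sqrt{h_\nu}$. The identity $\nu/h_\nu^2=h_\nu^pL_\nu/L$ then gives

$$\nu/h_\nu^2\ge\sqrt{h_\nu}/8,\qquad h_\nu^p\le8\nu. \tag{3}$$

### B. Subsampled Block Matrices

Our scheme starts from a coarse approximation.

**Theorem 1** ([6]). *For $B<N/2$ there is a random $\{0,\pm1\}$ matrix with $O(B\log(N/B))$ rows and a recovery algorithm with runtime $B\operatorname{polylog}N$ whose output $\mathbf z$ satisfies $\|\mathbf x-\mathbf z\|_2\le6\sigma_B(\mathbf x)_2$ with probability at least $0.99$, for each fixed $\mathbf x$.*

The statement in [6] has factor 2 and probability $3/4$. To obtain the form above, run a constant number of independent copies. Then select the output that is the centre of the smallest ball containing more than half of the outputs.

We refine $\mathbf z$ with a subsampled Count-Sketch [7].

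**Definition 1.** *A $(\pi,b,R)$-block matrix is formed as follows. Put each index in a set $\Omega$ independently with probability $\pi$. Take $4R$ blocks of $b$ rows. In each block, each column in $\Omega$ has one nonzero entry, equal to $\pm1$; all positions and signs are uniform and independent. The other columns are zero.*

Fix $\mathbf x$ and $\mathbf z$, and apply this matrix to $\mathbf r=\mathbf x-\mathbf z$. For $i\in\Omega$, each block gives an estimate of $x_i$: take the measurement containing $i$, multiply it by the sign of $i$, and add $z_i$. Let $Q_i$ be the interval from the $R$th smallest to the $R$th largest estimate. Put

$$\tau_i^2=\frac1b\sum_{j\in\Omega\setminus\{i\}}r_j^2,\qquad D_i=\max\Big\{\tau_i,\ \max_{u\in Q_i}|u-x_i|\Big\}.$$

**Lemma 1.** *Let $R\ge3$ and $\tau^2=\pi\|\mathbf r\|_2^2/b$. Conditional on $i\in\Omega$, for every $1\le s\le2$,*

$$\mathbb E D_i^s\le28\tau^s,\qquad \mathbb E\big[D_i^s\mathbf 1\{x_i\notin Q_i\}\big]\le40e^{-R/4}\tau^s.$$

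*Proof.* Given $\Omega$, the errors of the $4R$ estimates are independent and symmetric, with variance $\tau_i^2$. If $t\ge4$ and $D_i>t\tau_i$, then at least $R$ errors exceed $t\tau_i$ in magnitude. By Chebyshev's inequality this has probability at most $2^{4R}t^{-2R}\le(4/t)^6$. Integration gives $\mathbb E[D_i^4\mid\Omega]\le768\tau_i^4$.

By symmetry and Hoeffding's inequality, $\Pr(x_i\notin Q_i\mid\Omega)\le2e^{-R/2}$. The Jensen and Cauchy–Schwarz inequalities now give both bounds conditional on $\Omega$, with $\tau_i$ in place of $\tau$. Finally, $\mathbb E[\tau_i^s\mid i\in\Omega]\le\tau^s$ because $s\le2$. ∎

### C. Self-Similar Noise

The lower bound uses the following distribution.

**Definition 2.** *Let $d\ge2$ be an integer, $h\ge2$ an even integer, and $\mu>0$. Put*

$$\lambda=\mu/d,\qquad\delta=h/\mu,\qquad\rho=e^{-\delta}.$$

*Divide $kd$ coordinates into $k$ cells of size $d$. Let $S$ be a random vector with one nonzero entry $\pm1$ in each cell, all positions and signs being uniform and independent. Let $S_{a,j}$, for $1\le a\le h$ and $j\ge1$, be further independent copies of $S$. Define*

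$$W^{(a)}=\sum_{j\ge1}\rho^jS_{a,j},\qquad W=\sum_{a=1}^hW^{(a)},\qquad X=hS+W.$$

We call $j$ the layer of $S_{a,j}$, and write $J_{a,j,c}$ for the position of its nonzero entry in cell $c$. We shall often use

$$\sum_{a,j}\rho^{sj}=\frac h{e^{s\delta}-1}\le\frac\mu s\qquad(s>0). \tag{4}$$

**Lemma 2.** *Let $\lambda\le1/20$. With probability at least $0.9$, we have both $\sigma_k(X)_s\le(40\mu k)^{1/s}$ for all $1\le s\le2$, and*

$$\sigma_k(X)_p^p\le\|X\|_p^p-kh^p/4.$$

*Proof.* By (4), the expectation of $\|W\|_1+\|W\|_2^2$ is at most $2\mu k$, and that of $\sum_{i\in\operatorname{supp}S}|W_i|$ is at most $\lambda k$. By Markov's inequality, with probability at least $0.9$ these quantities are at most $40\mu k$ and $k$, respectively.

The first claim follows from $\sigma_k(X)_s^s\le\|W\|_s^s\le\|W\|_1+\|W\|_2^2$. For the second, Jensen's inequality gives $\sum_{i\in\operatorname{supp}S}|X_i|^p\ge k(h-1)^p\ge kh^p/4$. ∎

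We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy, both in nats. See [8] for their standard properties.

**Lemma 3.** *Fix $\mathcal M\in\mathbb R^{m\times kd}$. For $A\subseteq\{1,\dots,h\}$, let $Y_A=\mathcal M\sum_{a\in A}W^{(a)}$ and $V_j=(S_{a,j})_{a\in A}$. Then:*

*(i) $I(V_j;Y_A\mid V_1,\dots,V_{j-1})\le m\delta$ for every $j$;*

*(ii) $I(S;\mathcal MX)\le mh^2/\mu$;*

*(iii) if $|A|=h/2$ and $a\in A$, then $\sum_cI(J_{a,j,c};Y_A)\le2m/\mu$ for every $j$.*

*Proof.* (i) By subtracting the known layers and rescaling, we may assume $j=1$. The vector $Y_A$ is the sum of a function of $V_1$ and $\rho Y'$, where $Y'$ is independent of $V_1$ and distributed as $Y_A$.

Let $\Gamma$ be an independent standard Gaussian vector in $\mathbb R^m$, and let $\phi(s)$ be the differential entropy of $Y_A+s\Gamma$. As $Y_A$ is bounded, $\phi$ is finite for $s>0$. It is also nondecreasing, so

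$$I(V_1;Y_A+s\Gamma)=\phi(s)-\big(\phi(s/\rho)+m\ln\rho\big)\le m\delta.$$

Now let $s\to0$. Mutual information is lower semicontinuous under weak convergence, which proves (i).

(ii) The vectors $\mathcal M(S+W^{(a)})$, for $1\le a\le h$, sum to $\mathcal MX$ and are conditionally independent given $S$. Hence

$$I(S;\mathcal MX)\le\sum_{a=1}^hI\big(S;\mathcal M(S+W^{(a)})\big).$$

The pair $(S,\rho(S+W^{(a)}))$ has the same law as $(S_{a,1},W^{(a)})$. By (i), each term is at most $m\delta$.

(iii) The layers are independent, so (i) implies $I(V_j;Y_A)\le m\delta$. The positions $J_{a,j,c}$ are independent functions of $V_j$, so $\sum_{a\in A}\sum_cI(J_{a,j,c};Y_A)\le m\delta$. By symmetry the $h/2$ inner sums are equal. ∎

We convert these bounds into estimates of expectations by the Donsker–Varadhan inequality: for bounded $f$,

$$\mathbb E_Pf\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^f. \tag{5}$$

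If $0\le\omega\le1$ and $\tau>0$, then $e^{\tau\omega}\le1+e^\tau\omega$. Therefore

$$\mathbb E_P\,\omega\le\big(\mathrm{KL}(P\|P')+e^\tau\,\mathbb E_{P'}\omega\big)/\tau. \tag{6}$$

## III. Main Results

### A. Overview of Techniques

The upper bound follows an idea of Price and Woodruff [5]: errors on the $k$ largest entries can be paid for by recovering smaller entries from subsamples taken at several rates. To avoid their logarithmic losses, we estimate $x_i$ by the point of the confidence interval $Q_i$ nearest to zero. As in soft thresholding [9], such an estimate is no worse than zero whenever the interval is correct. We can then make the costs of the subsamples decay geometrically.

The lower bound, also as in [5], shows that a decoder can neither find the large entries nor recover enough noise to compensate. The key step is Lemma 3(ii). It gives the information bound of a Gaussian channel for noise whose $\ell_1$ norm is at most $\mu k$, however large $N$ is.

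This step combines geometrically scaled copies, used in [4], with the splitting of a large entry among $h$ parties, familiar from multiparty set disjointness [10]. Lemma 3(i) is a form of the bound on the projection entropy of a self-similar measure [11]. Our use of (5) across scales follows the information-theoretic selection bounds of [12], [13].

### B. Recovery Algorithm: Coarse Approximation, Estimation, Selection

Fix $\nu\in[1,N/k]$. In this subsection write $h=h_\nu$ and

$$n=\lceil\nu k\rceil,\qquad B=2k+\lceil2n/h^2\rceil,\qquad H=\lceil\log_2(2h)\rceil.$$

By (3), $B\ge k\sqrt h/4$ and $BL=O(m_\nu)$. If $B\ge N/2$, we use the identity matrix. Otherwise we stack the matrix of Theorem 1 and independent block matrices, one for each *level* $\ell\in\{*,0,1,\dots,H\}$.

Let $\Lambda$ be a large integer constant. Level $*$ has parameters $(1,\Lambda B,\lceil4L\rceil)$. For $0\le\ell\le H$, put $n_\ell=2^{-(H-\ell)/2}4^\ell B/64$ and use the parameters

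$$\pi_\ell=\min\Big\{1,\frac{400k2^{p\ell}}{n_\ell}\Big\},\qquad b_\ell=\lceil\Lambda\pi_\ell4^\ell B\rceil,\qquad R_\ell=\lceil4L_\nu\rceil+8(H-\ell).$$

Each row is a difference of two binary rows, so doubling the row count gives a binary matrix $\mathcal M$. We write $\Omega_\ell$, $Q_{\ell,i}$ and $D_{\ell,i}$ for the objects of Section II-B at level $\ell$.

---

**Algorithm 1** Recovery without pruning

**Input:** $\mathcal M$ and $\mathcal M\mathbf x$

1. *Coarse approximation.* Compute $\mathbf z$ by Theorem 1, and form $\mathcal M(\mathbf x-\mathbf z)$.
2. *Estimation.* For each level $\ell$ and each $i\in\Omega_\ell$, let $\widetilde x_{\ell,i}$ be the point of $Q_{\ell,i}$ nearest to zero.
3. *Selection.* For each $i$, let $\widehat x_i$ be one of the estimates $\widetilde x_{\ell,i}$ of largest magnitude.

**Output:** $\widehat{\mathbf x}$

---

**Theorem 2.** *Let $1\le q\le p\le2$ and $\nu\in[1,N/k]$. The binary matrix $\mathcal M$ has $O(m_\nu)$ rows. For each $\mathbf x\in\mathbb R^N$, with probability at least $0.96$, the output of Algorithm 1 satisfies*

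$$\|\mathbf x-\widehat{\mathbf x}\|_p\le\sigma_k(\mathbf x)_p+\epsilon_\nu k^{-\theta}\sigma_{\nu k}(\mathbf x)_q.$$

*Proof.* **Row count.** The coarse matrix and level $*$ have $O(BL)=O(m_\nu)$ rows. Since $p\ge1$,

$$b_\ell=O\big(k2^{p\ell}2^{(H-\ell)/2}\big)=O\big(kh^p2^{-(H-\ell)/2}\big). \tag{7}$$

Hence $\sum_{\ell=0}^H4R_\ell b_\ell=O(kh^pL_\nu)=O(m_\nu)$.

**Decomposition of the error.** Let $e_i$ be the minimum of $|x_i|$ and the numbers $D_{\ell,i}$ over all levels with $i\in\Omega_\ell$. We claim that

$$|x_i-\widehat x_i|^p\le e_i^p+\sum_{\ell:\,i\in\Omega_\ell}D_{\ell,i}^p\mathbf 1\{x_i\notin Q_{\ell,i}\}. \tag{8}$$

This is immediate if the selected interval misses $x_i$. Otherwise $\widehat x_i$ lies between $0$ and $x_i$. The error is then $|x_i|-|\widehat x_i|$, which is at most $|x_i|$ and at most $|x_i|-|\widetilde x_{\ell,i}|\le D_{\ell,i}$ for every relevant $\ell$.

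Let $K$ index the $k$ largest entries of $\mathbf x$. Summing (8) gives

$$\|\mathbf x-\widehat{\mathbf x}\|_p^p\le\sigma_k(\mathbf x)_p^p+\mathrm{Loss}-\mathrm{Gain}, \tag{9}$$

where

$$\mathrm{Loss}=\sum_{i\in K}D_{*,i}^p+\sum_\ell\sum_{i\in\Omega_\ell}D_{\ell,i}^p\mathbf 1\{x_i\notin Q_{\ell,i}\},\qquad \mathrm{Gain}=\sum_{i\notin K}(|x_i|^p-e_i^p).$$

Every term of Gain is nonnegative.

**The loss.** Put $\eta=\sigma_B(\mathbf x)_2/\sqrt B$, and condition on a value of $\mathbf z$ satisfying the bound of Theorem 1. The number $\tau$ in Lemma 1 is then at most $6\eta/\sqrt\Lambda$ at level $*$, and at most $6\eta2^{-\ell}/\sqrt\Lambda$ at level $\ell$. Therefore

$$\mathbb E\,\mathrm{Loss}=O(\Lambda^{-1/2}\eta^p)\Big(k+Ne^{-L}+k\sum_{\ell=0}^H\frac N{n_\ell}e^{-R_\ell/4}\Big),$$

where the implied constant is independent of $\Lambda$. We have $Ne^{-L}\le k$, and

$$n_\ell\ge2^{-5(H-\ell)/2}\,\frac{\nu k}8,\qquad e^{-R_\ell/4}\le\frac{\nu k}N\,e^{-2(H-\ell)}.$$

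Since $2^{5/2}<e^2$, the sum over $\ell$ is $O(1)$. For large $\Lambda$, Markov's inequality gives $\mathrm{Loss}\le k\eta^p/4096$ with probability at least $0.99$.

**The gain.** Put $\alpha=\sigma_{2n}(\mathbf x)_2/\sqrt n$. We show that

$$\|\mathbf x-\widehat{\mathbf x}\|_p^p\le\sigma_k(\mathbf x)_p^p+kh^p\alpha^p. \tag{10}$$

If $\sigma_{2n}(\mathbf x)_2^2\ge B\eta^2/2$, then $\eta^2\le2n\alpha^2/B\le h^2\alpha^2$, and (10) follows from (9).

Otherwise $\eta>0$, and the squares of the entries of ranks $B+1,\dots,2n$ sum to more than $B\eta^2/2$. Those of magnitude less than $\eta2^{-H}$ contribute at most $2n\eta^2/(4h^2)\le B\eta^2/4$. Let

$$T_\ell=\{i\notin K:|x_i|\ge\eta2^{-\ell}\}.$$

If one of the entries in this range of ranks has magnitude at least $\eta$, then $|T_0|\ge B-k\ge B/2$. If none does, grouping by magnitude gives $\sum_{\ell=1}^H|T_\ell|\,4^{1-\ell}\eta^2\ge B\eta^2/4$. In either case

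$$\sum_{\ell=0}^H4^{-\ell}|T_\ell|\ge\frac B{16}>\sum_{\ell=0}^H4^{-\ell}n_\ell.$$

We may therefore fix a level $\ell$, depending only on $\mathbf x$, for which $|T_\ell|\ge n_\ell$.

Put $E=\pi_\ell|T_\ell|$. From $B\ge k\sqrt h/4$ and $2^H\le4h$ we obtain $n_\ell\ge k2^{p\ell}/512$, and so $E\ge k2^{p\ell}/512$. Either $\pi_\ell=1$ or $E\ge400$. Chebyshev's inequality therefore gives $|T_\ell\cap\Omega_\ell|\ge E/2$ with probability at least $0.99$.

By Lemma 1 with $s=2$, the expected number of $i\in T_\ell\cap\Omega_\ell$ with $D_{\ell,i}>\eta2^{-\ell-1}$ is $O(E/\Lambda)$. For large $\Lambda$, this number is at most $E/4$ with probability at least $0.99$. At least $E/4$ indices then contribute at least $(\eta2^{-\ell})^p/2$ each to Gain. Thus $\mathrm{Gain}\ge k\eta^p/4096\ge\mathrm{Loss}$, and (10) holds again. The total failure probability is at most $0.04$.

**Conversion of norms.** By [14, Proposition 2.3], $\alpha\le n^{-1/s}\sigma_n(\mathbf x)_s$ for $1\le s\le2$. Apply this with $s=p$ to $\alpha^{p-1}$ and with $s=q$ to the remaining factor $\alpha$:

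$$kh^p\alpha^p\le kh^pn^{-1-\theta}\sigma_k(\mathbf x)_p^{p-1}\sigma_n(\mathbf x)_q\le\sigma_k(\mathbf x)_p^{p-1}\cdot\epsilon_\nu k^{-\theta}\sigma_n(\mathbf x)_q.$$

The theorem follows from (10) and the inequality $u^p+u^{p-1}v\le(u+v)^p$ for $u,v\ge0$. ∎

### C. Limits on What a Decoder Can Gain

We return to Definition 2. Fix any $\mathcal M\in\mathbb R^{m\times kd}$ and put $Y=\mathcal MX$. The first lemma will control the large entries of a decoder's output.

**Lemma 4.** *Let $\lambda\le1/20$. Let $\omega_i\in[0,1]$ be functions of $Y$ whose sum is at most a fixed number $t$. Then*

$$\mathbb E\sum_i\omega_iS_i^2=O\Big(\frac{mh^2}{\mu\ln d}+td^{-3/4}\Big),\qquad \mathbb E\sum_i\omega_iW_i^2=O\Big(\frac m{\ln(1/\lambda)}+t\sqrt\lambda\Big).$$

*Proof.* Let $J_c$ be the position of the nonzero entry of $S$ in cell $c$. By independence and Lemma 3(ii), $\sum_cI(J_c;Y)\le mh^2/\mu$. Apply (6) to $\omega_{J_c}(Y)$, taking $P'$ to be the product of the laws of $J_c$ and $Y$. Summing over $c$ gives

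$$\mathbb E\sum_i\omega_iS_i^2\le\big(mh^2/\mu+e^\tau t/d\big)/\tau.$$

The first bound follows with $\tau=(\ln d)/4$.

For the second, discard signs to obtain

$$\sum_i\omega_iW_i^2\le\sum_{(a,j),(a',j')}\rho^{j+j'}\sum_c\omega_{J_{a,j,c}}\mathbf 1\{J_{a,j,c}=J_{a',j',c}\}. \tag{11}$$

Consider first a term with $(a,j)=(a',j')$. Choose a set $A$ of size $h/2$ containing $a$. The vector $Y$ is $Y_A$ plus a vector independent of $(J_{a,j,c},Y_A)$, so $I(J_{a,j,c};Y)\le I(J_{a,j,c};Y_A)$. By (6) and Lemma 3(iii), the sum over $c$ has expectation at most $(2m/\mu+e^\tau t/d)/\tau$.

Now let $(a,j)\ne(a',j')$. Relabelling copies within a layer does not change $W$, so we may assume $a\ne a'$. Choose $A$ of size $h/2$ containing $a$ but not $a'$, and let $A'$ be its complement.

The event $J_{a,j,c}=J_{a',j',c}$ has probability $1/d$. Conditional on it, the common position $J$ is uniform in cell $c$, and $Y_A$ and $Y_{A'}$ are independent given $J$. Let $P$ be the resulting law of $(J,Y_A,Y_{A'},S)$, and let $P'$ be the product of its four marginals. Then

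$$\mathrm{KL}(P\|P')=I(J_{a,j,c};Y_A)+I(J_{a',j',c};Y_{A'}).$$

Under $P'$, the vector $Y=Y_A+Y_{A'}+h\mathcal MS$ has its original, unconditioned law and is independent of $J$. By (6) and Lemma 3(iii), the sum over $c$ in (11) has expectation at most $(4m/\mu+e^\tau t/d)/(d\tau)$.

By (4), the weights $\rho^{j+j'}$ total at most $\mu$ for the terms of the first kind, and at most $\mu^2$ for those of the second. Thus (11) has expectation at most $(6m+2\lambda e^\tau t)/\tau$. Take $\tau=\frac12\ln(1/\lambda)$. ∎

The second lemma will control the small entries. Define

$$g(w,v)=|w|^p-|w-v|^p,\qquad F_{\mathbf v}(W)=\sum_ig(W_i,v_i).$$

The values of the derivative of $|w|^p$ at points $w$ and $w'$ differ by at most $4|w-w'|^{p-1}$. Integrating in either of the two increments gives, for $\alpha>0$,

$$|g(w\pm\alpha,v)-g(w,v)|\le4\min\{\alpha|v|^{p-1},\ |v|\alpha^{p-1}\}. \tag{12}$$

**Lemma 5.** *There is a constant $\lambda_0>0$, depending only on $p$, with the following property. If $\lambda\le\lambda_0$, $h\le d$, and $\mathbf v\in[-1,1]^{kd}$ is a function of $Y$, then*

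$$\mathbb E\max\{F_{\mathbf v}(W),0\}\le\frac{8(4m+1)}{\ln(1/\lambda)}.$$

*Proof.* Put $r=1+p/2$. We first treat $\mathbf v$ as a fixed vector.

**The mean.** We claim that

$$\mathbb EF_{\mathbf v}(W)\le-\|\mathbf v\|_r^r/20. \tag{13}$$

As $W_i$ is symmetric,

$$-\mathbb Eg(W_i,v)=\mathbb E\Big[\tfrac12|W_i+v|^p+\tfrac12|W_i-v|^p-|W_i|^p\Big].$$

For $p=2$ this equals $v^2$, which proves (13). For $p<2$, the integrand is nonnegative, and is at least $\frac34|v|^p$ when $|W_i|\le|v|/4$.

Let $0<|v|\le1$ and $j_0=\lceil\delta^{-1}\ln(1/|v|)\rceil$. The probability that no copy in the first $j_0$ layers is nonzero at $i$ is

$$(1-1/d)^{hj_0}\ge e^{-2hj_0/d}\ge e^{-2}|v|^{2\lambda}.$$

The later layers are independent of this event, and their contribution to $W_i$ has expected magnitude at most $\lambda|v|$. If $\lambda\le1/8$, that magnitude is at most $|v|/4$ with probability at least $1/2$. Hence $-\mathbb Eg(W_i,v)\ge\frac38e^{-2}|v|^{p+2\lambda}$. Requiring also $\lambda_0\le(2-p)/4$ proves (13).

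**The increments.** Each $S_{a,j}$ is a sum of $k$ independent signed unit vectors, one per cell. List all these vectors as $U_1,U_2,\dots$, layer by layer. Let $\alpha_l$ be the coefficient $\rho^j$ of $U_l$ in $W$, and let $C_l$ be its cell. For fixed $\mathbf v$, define

$$\Delta_l(\mathbf v)=\mathbb E[F_{\mathbf v}(W)\mid U_{\le l}]-\mathbb E[F_{\mathbf v}(W)\mid U_{<l}].$$

By (12), $|\Delta_l|\le8\alpha_l$ and $F_{\mathbf v}$ is Lipschitz. So the expansion

$$F_{\mathbf v}(W)=\mathbb EF_{\mathbf v}(W)+\sum_l\Delta_l(\mathbf v) \tag{14}$$

holds for every $\mathbf v$ and every outcome, and converges uniformly.

Given $U_{<l}$, we can write $\Delta_l=f(U_l)-\mathbb Ef$, where $f(U_l)$ is the average over $U_{>l}$ of $F_{\mathbf v}(W)-F_{\mathbf v}(W-\alpha_lU_l)$. Suppose $U_l$ is supported at $i$. Since $p-1\le r/2\le1$, we may bound the minimum in (12) by a weighted geometric mean of its two terms. This gives

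$$|f(U_l)|\le4\alpha_l,\qquad f(U_l)^2\le16|v_i|^r\alpha_l^{2p-r}\le16|v_i|^r\alpha_l^{1/2}.$$

Put $\tau=\frac18\ln(1/\lambda)$ and $\tau_l=\tau\alpha_l^{-1/4}$. Averaging over $U_l$ only,

$$\ln\mathbb Ee^{\tau_l\Delta_l}\le\mathbb E\big[e^{\tau_lf}-1-\tau_lf\big]\le8\tau_l^2e^{4\tau}\alpha_l^{1/2}\,\frac1d\sum_{i\in C_l}|v_i|^r. \tag{15}$$

**Dependence on the measurements.** Now let $\mathbf v$ depend on $Y$. Let $\chi$ be the indicator of $F_{\mathbf v}(W)>0$, and put $\mathbf v'=\chi\mathbf v$. Then $F_{\mathbf v'}(W)=\max\{F_{\mathbf v}(W),0\}$, and $\mathbf v'$ is a function of $(Y,\chi)$.

Put $I_l=I(U_l;Y,\chi\mid U_{<l})$. Apply (5) to the conditional law of $U_l$ given $(U_{<l},Y,\chi)$, with its unconditional law as $P'$. Using (15) and averaging gives

$$\mathbb E\Delta_l(\mathbf v')\le\alpha_l^{1/4}\Big(\frac{I_l}\tau+\frac{8\tau e^{4\tau}}d\,\mathbb E\sum_{i\in C_l}|v_i'|^r\Big).$$

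By (4), the second terms sum over $l$ to at most

$$32\tau e^{4\tau}\lambda\,\mathbb E\|\mathbf v'\|_r^r=4\sqrt\lambda\,\ln(1/\lambda)\,\mathbb E\|\mathbf v'\|_r^r.$$

For small $\lambda_0$, this is cancelled by the negative term that (13) contributes to (14). It remains to show that $\sum_l\alpha_l^{1/4}I_l\le4m+1$.

The vector $Y$ is a function of $(\mathcal MW,S)$, and $S$ is independent of all the $U_l$. Hence

$$I_l\le I(U_l;\mathcal MW\mid U_{<l})+I(U_l;\chi\mid\mathcal MW,S,U_{<l}).$$

By the chain rule the last terms sum to at most $\ln2$. By the chain rule and Lemma 3(i), the first terms sum to at most $m\delta$ within each layer. Therefore $\sum_l\alpha_l^{1/4}I_l\le m\delta\sum_{j\ge1}\rho^{j/4}+\ln2\le4m+1$. ∎

### D. The Lower Bound

**Theorem 3.** *Let $1\le q\le p\le2$ and $\nu\in[1,N/k]$. Every scheme satisfying*

$$\|\mathbf x-\widehat{\mathbf x}\|_p\le\sigma_k(\mathbf x)_p+22\epsilon_\nu k^{-\theta}\sigma_k(\mathbf x)_q \tag{16}$$

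*has $\Omega(m_\nu)$ rows.*

*Proof.* We shall choose, in this order, a small constant $\lambda_1\le\min\{\lambda_0,1/20\}$ and large constants $C_1$ and $d_0$. Put $d=\lfloor N/k\rfloor$.

If $d\le d_0$, then $m_\nu=O(k)$. The guarantee demands exact recovery of a standard Gaussian vector supported on $k$ fixed coordinates. This has probability zero unless $m\ge k$.

Assume now that $d>d_0$. Draw $X$ as in Definition 2, padded with zeros, with

$$\mu=\lambda_1\nu/2,\qquad h=2\lceil C_1h_\nu\rceil,\qquad t=kh^p.$$

Then $\lambda\le\lambda_1\nu k/N$, so $\lambda\le\lambda_1$ and $\ln(1/\lambda)\ge L_\nu$. Also $h_\nu^p\le\sqrt{\nu L}=O(\sqrt{d\ln d})$. For large $d_0$ we therefore have $h\le d$ and $\ln d\ge L/2$, and $h^pd^{-3/4}$ is as small as we wish.

By averaging, fix the matrix and any randomness of the decoder so that (16) holds with probability at least $2/3$ over $X$. Let $\mathbf u$ be the output, which we may assume vanishes on the padding. Put

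$$G=\|X\|_p^p-\|X-\mathbf u\|_p^p=\sum_ig(X_i,u_i).$$

**The guarantee forces $G$ to be large.** On the event of Lemma 2, the two terms on the right of (16) are

$$O\big((\nu k)^{1/p}\big)\qquad\text{and}\qquad O\big((h_\nu^p/\nu)(\nu k)^{1/p}\big),$$

with constants independent of $C_1$. Since $h_\nu^p\le8\nu$ by (3), raising (16) to the power $p$ gives

$$\|X-\mathbf u\|_p^p\le\sigma_k(X)_p^p+O(kh_\nu^p).$$

For large $C_1$ the last term is at most $t/8$. Lemma 2 then yields

$$\Pr(G\ge t/8)\ge2/3-0.1. \tag{17}$$

**Few measurements force $G$ to be small.** Let $T=\{i:|u_i|>1\}$, and obtain $\mathbf v$ from $\mathbf u$ by setting the entries in $T$ to zero. Write $G=G_1+G_2$, where $G_1$ is the sum over $i\notin T$.

The vectors $X$ and $W$ differ in $k$ entries, each by $h$. So (12) gives $G_1\le F_{\mathbf v}(W)+4t/h$. By Lemma 5 and Markov's inequality,

$$\Pr(G_1\ge t/16)=O\Big(\frac{m+1}{t\ln(1/\lambda)}+\frac1h\Big). \tag{18}$$

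For $i\in T$ we have

$$g(X_i,u_i)\le5h^pS_i^2+8W_i^2-\tfrac14,$$

as the following three cases show.

- If $S_i=0$ and $|W_i|\le\frac14$, then $g\le\frac14-\frac9{16}$.
- If $S_i=0$ and $|W_i|>\frac14$, then $g\le|W_i|^p\le4W_i^2\le8W_i^2-\frac14$.
- If $S_i\ne0$, then $g\le|X_i|^p\le2h^p+2+2W_i^2$.

Put $\omega_i=t/(t+|T|)$ for $i\in T$, and $\omega_i=0$ otherwise. These weights are functions of $Y$ and sum to at most $t$. If $G_2\ge t/16$, then

$$\sum_i\omega_i(5h^pS_i^2+8W_i^2)\ge\frac t{t+|T|}\Big(\frac t{16}+\frac{|T|}4\Big)\ge\frac t{16}.$$

Lemma 4 and Markov's inequality give

$$\Pr(G_2\ge t/16)=O\Big(\frac{mh^2}{\mu k\ln d}+h^pd^{-3/4}+\frac m{t\ln(1/\lambda)}+\sqrt\lambda\Big). \tag{19}$$

The implied constants in (18) and (19) are absolute. Our choices of $\lambda_1$, $C_1$ and $d_0$ make the terms not involving $m$ total at most $0.1$. The terms involving $m$ are $O(m/m_\nu)$, by the two expressions for $m_\nu$. Comparison with (17) gives $m=\Omega(m_\nu)$. ∎

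### E. The Optimal Number of Measurements

For $0\le\epsilon\le1$, let $\nu(\epsilon)$ be the least $\nu\in[1,N/k]$ with $\epsilon_\nu\le\epsilon$, or $N/k$ if there is none. The function $\epsilon_\nu$ is continuous and $\epsilon_1=1$. So at $\nu=\nu(\epsilon)$ we have $\epsilon_\nu\ge\epsilon$, with equality unless $\nu=N/k$.

**Corollary 1.** *Fix $1\le q\le p\le2$. For all $1\le k\le N$ and $0\le\epsilon\le1$,*

$$m^*=\Theta(m_\nu)=\Theta\Big(k\,(\nu L)^{p/(p+2)}L_\nu^{2/(p+2)}\Big),\qquad\nu=\nu(\epsilon),$$

*and binary matrices attain this order. For $(p,q)=(2,1)$ and $\epsilon>0$, the same holds with guarantee (1) in place of (2).*

*Proof.* Theorem 2 gives (2), because either $\epsilon_\nu=\epsilon$ or $\sigma_{\nu k}(\mathbf x)_q=0$.

For $(p,q)=(2,1)$ we have $\epsilon_\nu=\nu^{-1}\sqrt{L/L_\nu}$. Thus $\epsilon_\nu=\epsilon$ implies $\nu k\ge k/\epsilon$, and Theorem 2 also gives (1).

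Since $\epsilon\le\epsilon_\nu$, each of these guarantees implies (16), so Theorem 3 applies. ∎

To state the result without the parameter $\nu$, put

$$\beta=\frac p{p+2},\qquad\kappa=1+\theta-\beta,\qquad\gamma=\frac\beta\kappa=\frac p{2+(p+2)\theta}.$$

The pair $(\gamma,\kappa)$ equals $(\frac12,1)$ for $(p,q)=(2,1)$, and $(\frac12,\frac23)$ for $(p,q)=(1,1)$.

**Corollary 2.** *Fix $1\le q\le p\le2$ and $\xi>0$.*

*(i) If $0<\epsilon\le1$ and $N/k\ge\epsilon^{-1/\kappa-\xi}$, then $m^*=\Theta(k\epsilon^{-\gamma}L)$.*

*(ii) If $\epsilon=0$, then $m^*=\Theta(k^{1-\beta}(NL)^\beta)$.*

*(iii) If $p=q=2$, then $m^*=\Theta(\min\{kL/\epsilon,\sqrt{kNL}\})$ for all $0\le\epsilon\le1$.*

*Proof.* Let $\nu=\nu(\epsilon)$, and note that $\epsilon_\nu=\nu^{-\kappa}(L/L_\nu)^\beta$.

(i) From $\epsilon\le\epsilon_\nu$ we obtain $\nu\le\epsilon^{-1/\kappa}L^\gamma\le(N/k)^{1/(1+\kappa\xi)}L^\gamma$. Together with $L_\nu\ge1$, this gives $L_\nu=\Theta(L)$. If $\epsilon_\nu=\epsilon$, it follows that $\nu=\Theta(\epsilon^{-1/\kappa})$ and $m_\nu=\Theta(k\epsilon^{-\gamma}L)$. Otherwise $L_\nu=1$. Then $N/k$ and $1/\epsilon$ are bounded, and both sides are $\Theta(k)$.

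(ii) Here $\nu=N/k$ and $L_\nu=1$.

(iii) Here $m_\nu=kL/\epsilon_\nu$, and $\epsilon_\nu=\sqrt{L/(\nu L_\nu)}$ decreases on $[1,N/k]$. Hence $\epsilon_{\nu(\epsilon)}=\max\{\epsilon,\sqrt{kL/N}\}$. ∎

## IV. Sublinear-Time Variant

Algorithm 1 examines all $N$ coordinates. We can avoid this by adding an identification phase based on the ExpanderSketch of Larsen, Nelson, Nguyễn and Thorup [15]. For $b>4$, this sketch consists of $O(b\log N)$ signed sums of entries of a vector $\mathbf r$. In time $b\operatorname{polylog}N$, and with probability $1-1/\operatorname{poly}(N)$, it returns a list of $O(b)$ indices containing every $i$ with $|r_i|>\sigma_b(\mathbf r)_2/\sqrt b$.

We count arithmetic operations at unit cost. As in [1, Corollary 4], we assume that the nonzero entries of each column have been precomputed.

**Corollary 3.** *Fix $1\le q\le p\le2$ and $\xi>0$. Let $0<\epsilon\le1$ and $k\epsilon^{-1/\kappa}\le N^{1-\xi}$. There is a binary scheme satisfying (2) with the order-optimal number $O(k\epsilon^{-\gamma}\log N)$ of measurements and runtime $k\epsilon^{-\gamma}\operatorname{polylog}N$. For $(p,q)=(2,1)$ it also satisfies (1).*

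*Proof.* We may assume that $N$ is large. Take $\nu=\nu(\epsilon)$. As in the proof of Corollary 2(i), $L_\nu=\Theta(\log N)$ and $h_\nu^p=\Theta(\epsilon^{-\gamma})$.

At each level, including $*$, add an ExpanderSketch of the restriction to $\Omega_\ell$, with $b$ equal to that level's block size. By (7), this adds $O(kh_\nu^p\log N)=O(m_\nu)$ binary rows. By linearity we can compute the lists for the restrictions of $\mathbf r=\mathbf x-\mathbf z$. There are $O(\log N)$ levels, so all lists are correct with probability at least $0.99$.

Carry out the estimation and selection phases only for indices in $\operatorname{supp}\mathbf z$ or in some list, and set the other entries of $\widehat{\mathbf x}$ to zero. This takes time $kh_\nu^p\operatorname{polylog}N$.

Let $i$ be an omitted index. Then $z_i=0$, and at each level with $i\in\Omega_\ell$ the list guarantee gives $|x_i|=|r_i|\le\tau_i\le D_{\ell,i}$. Thus (8) holds for $i$, and the rest of the proof of Theorem 2 is unchanged. ∎

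## V. Sparse-Output Variant

The recovery algorithm of [1], [2] ends by keeping only $2k$ entries. Under that restriction, the factor $1/\epsilon$ cannot be improved by more than a logarithm.

**Theorem 4.** *Fix $\xi>0$. Let $0<\epsilon\le1$ and $N/k\ge\epsilon^{-1-\xi}$. A scheme that satisfies (1), and whose output has at most $2k$ nonzero entries, has*

$$m=\Omega\Big(\frac{kL}{\epsilon\ln(e/\epsilon)}\Big).$$

*In particular, $m=\Omega(k/\epsilon)$.*

*Proof.* If $\epsilon$ is bounded below by a constant, apply Theorem 3 with $\nu=1$.

Otherwise use Definition 2 with $d=\lfloor N/k\rfloor$, $\mu=1/(4\epsilon\ln(1/\epsilon))$, and $h$ a large even constant. We take $\epsilon$ small in terms of $h$ and $\xi$. Then $\lambda\le d^{-\zeta}$, where $\zeta=\xi/(1+\xi)$. Fix the scheme's randomness, and define $\mathbf u$ and $G$ as in the proof of Theorem 3, with $p=2$.

Let $j_0=\lfloor(1/\epsilon-1)/h\rfloor$, so that $hj_0\ge1/(2\epsilon)$. The vector $S$ and the first $j_0$ layers occupy at most $k/\epsilon$ coordinates. Hence

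$$\sigma_{k/\epsilon}(X)_1\le\mu k\rho^{j_0}\le\mu k\epsilon^2\le k\epsilon.$$

On the event of Lemma 2, squaring (1) now gives $\|X-\mathbf u\|_2^2\le\sigma_k(X)_2^2+O(k\epsilon^{3/2})$. It follows that $\Pr(G\ge kh^2/8)\ge2/3-0.1$.

In the other direction, let $\omega$ be the indicator of $\operatorname{supp}\mathbf u$. Then

$$G\le2h^2\sum_i\omega_iS_i^2+2\sum_i\omega_iW_i^2.$$

For $\tau=\ln(1/\lambda)$, independence, convexity and (4) give

$$\mathbb Ee^{\tau|W_i|}\le\prod_{a,j}\big(1+\rho^je^\tau/d\big)\le e.$$

So $\Pr(|W_i|>s)\le e\,d^{-\zeta s}$. Integrating from $s=1/\zeta$ shows that $\sum_i\mathbb E\max\{W_i^2-\zeta^{-2},0\}=O(k)$. Since $\sum_i\omega_i\le2k$, we obtain $\mathbb E\sum_i\omega_iW_i^2=O(k)$, with a constant independent of $h$.

The first bound of Lemma 4, with $t=2k$, and Markov's inequality now give

$$\Pr(G\ge kh^2/8)=O\Big(\frac{mh^2}{\mu k\ln d}+d^{-3/4}+h^{-2}\Big).$$

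The last two terms are small for large $h$ and small $\epsilon$. Therefore $m=\Omega(\mu k\ln d)$, which is the stated bound. The final assertion holds because $L\ge\ln(e/\epsilon)$. ∎

## VI. Conclusion and Further Research

For $1\le q\le p\le2$, we have determined the order of the number of non-adaptive measurements needed for (2) in the nonuniform model, at every accuracy $0\le\epsilon\le1$. For guarantee (1) with $N/k\ge\epsilon^{-1-\xi}$, the dependence on $\epsilon$ is $\epsilon^{-1/2}$ when the output is unrestricted. It is $\epsilon^{-1}$, up to logarithmic factors, when the output is $2k$-sparse.

Our block matrices use fully independent entries, and we have treated only constant failure probability. We do not know whether the optimal count for (1) can be attained with as few random bits as the schemes of [1] use. Our arguments also leave open the case $p>2$, where inequality (12) fails.
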